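# The Capacity–Feedback Tradeoff of Decentralized Coded Caching over Asymmetric Fading Channels with Many Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider coded caching over a single-antenna Gaussian broadcast channel whose users have different fading laws, cache different fixed fractions of the library, and describe their channels to the server at different rates. The fading is independent across users and slots, power is constrained in each slot, and requests are distinct. Both feedback and delivery may be coded over long blocks. Under decentralized placement and uniformly bounded fading statistics, we determine the capacity region in the regime of a large number of users, over all such codes, at every SNR and every feedback rate. A user that caches a fraction $m$ and feeds back $\rho$ nats per slot about its gain $h$ obtains
$$C(\rho)=\frac1{1-m}\sup\big\{\mathbb E[B\log(1+h)]:\ B\sim\mathrm{Bernoulli}(m),\ I(h;B)\le\rho\big\}.$$
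All users attain these rates together, and the number of users that can exceed them by a fixed margin is bounded independently of the system size. Hence a single scheme is asymptotically optimal for every alpha-fair utility. It is built on a soft threshold, and with at most one bit per user and slot it does as well as perfect channel knowledge. In the same many-user sense, an optimized uncoded placement can at most double the gain due to feedback, and for large libraries no placement can more than double the rates.

## I. Introduction

Coded caching [1], [2] makes one transmission useful to many users with different requests. Over a noiseless shared link, the rate per user stays bounded away from zero as the number of users $K$ grows. Over a fading channel this gain is at risk, because a multicast packet must reach the weakest of its recipients. The server can react by scheduling users with good channels. It then needs feedback, and it may neglect the users whose channels are poor on average.

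Combes, Ghorbel, Kobayashi and Yang [3], building on [4], studied this interplay of rate, feedback and fairness. Their policies select a group of users in each slot and run the delivery scheme of [2] on that group. Within this class they propose a common SNR threshold with one-bit feedback, tuned to the fairness criterion, and analyze it as $K\to\infty$. This leaves the underlying question open: *which long-term rates can any code deliver with a given amount of channel feedback, and what does fairness cost?*

Later work enlarged the class of schemes under perfect channel knowledge. Destounis et al. [5] optimize the utility over queueing policies that multicast the codewords of [2]. The closest scheme to ours is that of Saeedi Bidokhti, Wigger, Yener and El Gamal [6]. For statistically identical users and centralized placement, they serve the strongest users of each slot, each at its own capacity. Neither work gives a matching converse over all delivery codes. Such converses are known in special cases for erasure channels with delayed feedback [7] and for deterministic channels without feedback [8]. The Gaussian fading case is posed as an open problem in [8]. We know of no earlier capacity result for cache-aided Gaussian fading channels with rate-limited feedback, even for identical users.

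We answer the question for many users. We keep the decentralized placement, independent fading and per-slot power constraint of [3], and allow coding across slots. There are three contributions.

1. For every $K$, all users can obtain their rates $C_k(\rho_k)$ simultaneously (Theorem 1). Each user asks to be served in the same fraction of the slots as the fraction of the library that it caches. The scheduled set then has the same law as the set of users that cache a given bit.
2. Under decentralized placement and bounded statistics, no code lets more than a bounded number of users exceed these rates by a fixed margin (Theorem 2(a)). This is the main result. The many-user capacity region is thus a box, and its corner is asymptotically optimal for every alpha-fair utility. The result also covers feedback based on noisy measurements, provided that larger measurements indicate stochastically larger gains.
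3. In the same sense, any uncoded placement is limited to $2C_k(\rho_k)-C_k(0)$, and for large libraries any placement is limited to $2C_k(\rho_k)$ (Theorem 2(b),(c)). At zero feedback the first bound is exact, which gives a many-user answer to the problem in [8] under uncoded placement.

The difficulty in the converse is that, given the feedback, a user's gains are dependent across slots and the channels of different users are not ordered. We replace each user by a fictitious user without feedback. The fading law of this user is chosen so that the replacement has an explicit cost and the resulting bound is tight.

Several ingredients come from elsewhere. Serving a group at individual rates is due to Tuncel [9], and is used as in [6]. Rate-distortion coding of channel feedback appears in [10]. Proposition 2 is a block version of the incremental-SNR bound used by Tse and Yates [11]. Proposition 3 follows the pattern of transportation inequalities [12] in their dual form [13]. Proposition 4 adapts Shearer-type counting and ideas from the noiseless converses [14]–[16].

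Sections II and III give the model and the objective. Section IV presents the scheme, and Section V states and proves the main result. Section VI gives a numerical example.

We write $[K]=\{1,\dots,K\}$ and $x^+=\max(x,0)$. Logarithms are natural, $H_{\rm b}$ is the binary entropy, and $D(\cdot\|\cdot)$ is relative entropy.

## II. System Model

A server holds $N$ independent files of $L$ uniform bits each. Let $\Lambda=L\log2$. User $k$ requests $r_k$ files, denoted together by $W_k$. The $r=\sum_k r_k\le N$ requested files are distinct and chosen uniformly at random.

Before the requests are made, user $k$ stores a function $Z_k$ of the library with at most $m_kNL$ bits. The placement is *uncoded* if each $Z_k$ is a subset of the library bits. It is *decentralized* [2] if each user stores $\lfloor m_kL\rfloor$ uniformly chosen bits of each file, independently across users and files.

Delivery takes $n$ slots of $d$ channel uses. In slot $t$, user $k$ receives
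$$\mathbf y_k(t)=\sqrt{h_k(t)}\,\mathbf x(t)+\mathbf w_k(t),\qquad \|\mathbf x(t)\|^2\le d,$$
where the noise vectors are independent $\mathcal N_{\mathbb C}(0,\mathbf I_d)$. Put $\ell_k(t)=\log(1+h_k(t))$.

The feedback is based on measurements $s_k(t)\ge0$. The pairs $(s_k(t),h_k(t))$ are independent across users and i.i.d. across slots. We assume that the law of $h_k$ given $s_k=s$ is stochastically nondecreasing in $s$, and that
$$a_k(s)=\mathbb E[\ell_k\mid s_k=s]$$
is finite. The main case is exact measurement, $s_k=h_k$. Another is Rayleigh fading where $s_k$ is the squared modulus of a jointly circular Gaussian estimate of the channel coefficient.

Let $\Omega$ collect the requests, the randomness of the placement and any common randomness. It is independent of the library contents and the channels. User $k$ sends a message $F_k$, a function of $(s_k^n,\Omega)$ with at most $e^{n\rho_k}$ values. When $\rho_k=\infty$ it may send $s_k^n$ itself. Write $F=(\Omega,F_1,\dots,F_K)$. Independence across users gives
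$$I(s_k^n;F)\le n\rho_k. \tag{1}$$

The channel input is any function of the library and $F$. User $k$ decodes $W_k$ from $(\mathbf y_k^n,h_k^n,s_k^n,Z_k,F)$. Our scheme only needs the users to learn at most $K$ feedback bits per slot, which is negligible for long slots.

A user thus measures all $n$ slots before describing them, as when the slots are subcarriers of one frame. Causal and delayed reports are special cases, so the converse applies to them too. Feedback of the received signals is not part of the model.

A vector $(R_1,\dots,R_K)$ is *achievable* if there is a sequence of schemes with $nd\to\infty$, $r_k\Lambda/(nd)\to R_k$ and vanishing average error probability. This limit is taken for fixed $K$, with no restriction on delay or file size.

## III. Problem Formulation

### A. A single-user problem

Suppose that user $k$ may claim a fraction $m_k$ of the slots, and let $B\in\{0,1\}$ indicate a claim. Define
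$$C_k(\rho)=\frac1{1-m_k}\sup\big\{\mathbb E[B\,a_k(s_k)]:\ \mathbb E B=m_k,\ I(s_k;B)\le\rho\big\}, \tag{2}$$
where the supremum is over conditional laws of $B$ given $s_k$. With exact measurement this is the formula in the abstract. It involves neither $K$ nor any other user.

### B. Objectives

We seek the set of achievable vectors. In particular, we seek the supremum $\mathcal U_\alpha$ of $\frac1K\sum_k g_\alpha(R_k)$ over the vectors achievable with decentralized placement. Here $g_\alpha(x)=(x^{1-\alpha}-1)/(1-\alpha)$, with $g_1=\log$, is the alpha-fair utility [17].

The users may all differ, subject to the following standing assumption of *bounded statistics*:
$$0<\underline m\le m_k\le\overline m<1,\qquad \mathbb E\ell_k\ge\underline\ell>0,\qquad \mathbb P(\ell_k>x)\le G(x),\quad \int_0^\infty G(x)\,dx<\infty. \tag{3}$$
The bounds $\underline m,\overline m,\underline\ell,G$ do not depend on $k$ or $K$. Rayleigh fading with means in a fixed interval $[\underline\gamma,\overline\gamma]\subset(0,\infty)$, as in [3], satisfies the last two conditions.

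## IV. Fair Scheduling with Limited Feedback

**Theorem 1.** *For every $K$, every vector with $0\le R_k<C_k(\rho_k)$ for all $k$ is achievable with decentralized placement. A user with $\rho_k\ge\log2$ only needs to send one bit in each slot, based on its current measurement.*

**Proof.** For each $k$, choose $B_k$ feasible in (2) with $\mathbb E[B_ka_k(s_k)]>(1-m_k)R_k$. If $\rho_k>0$, we may assume $I(s_k;B_k)<\rho_k$. Indeed, we can mix the conditional law slightly with the constant Bernoulli$(m_k)$ law and use convexity of mutual information. Choose a finite-valued function $0\le\hat a_k\le a_k$ and $\delta\in(0,1)$ such that
$$(1-\delta)v_k>(1-m_k)R_k,\qquad v_k=\mathbb E[B_k\hat a_k(s_k)]. \tag{4}$$

*Feedback.* Each user produces a binary sequence $B_k^n$ known to the server, using its own independent part of $\Omega$.

- If $\rho_k\ge\log2$, it draws $B_k(t)$ from the chosen law given $s_k(t)$ and sends it.
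- If $\rho_k=0$, the sequence is i.i.d. Bernoulli$(m_k)$ and is read from $\Omega$.
- Otherwise, $\Omega$ contains $\lfloor e^{n\rho_k}\rfloor$ i.i.d. Bernoulli$(m_k)$ words. The user reports the first word jointly typical with $(\hat a_k(s_k(t)))_t$, or the first word if none is. Since $I(\hat a_k(s_k);B_k)<\rho_k$, the covering lemma [18] provides a typical word with probability tending to one.

Let the typicality tolerance tend to zero slowly. In all three cases, as $n\to\infty$,
$$\frac1n\sum_tB_k(t)\to m_k,\qquad \frac1n\sum_tB_k(t)\hat a_k(s_k(t))\to v_k$$
in probability. The sequences $(s_k(t),B_k(t))_t$ are independent across users, and the law of each is invariant under permutations of the slots.

*Scheduling.* Slot $t$ is assigned to $\mathcal J(t)=\{k:B_k(t)=1\}$. For $k\in\mathcal J\subseteq[K]$, put
$$\pi_{k,\mathcal J}=\prod_{j\in\mathcal J\setminus\{k\}}m_j\prod_{j\notin\mathcal J}(1-m_j).$$
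If one of two bounded sequences is permuted uniformly, the average of their product has variance $O(1/n)$, and its mean is the product of their averages. Applying this once for each $j\ne k$ gives
$$\frac1n\sum_{t:\mathcal J(t)=\mathcal J}\hat a_k(s_k(t))\to v_k\pi_{k,\mathcal J}.$$
Given $\Omega$ and all measurements, the variables $\ell_k(t)-a_k(s_k(t))$ are independent and centered. Unconditionally they have a fixed integrable law. By truncation and Chebyshev's inequality, their sum over these slots is $o(n)$ in probability. Since $a_k\ge\hat a_k$ and $\log(1+(1-\delta)h)\ge(1-\delta)\log(1+h)$, it follows from (4) that
$$\frac1n\sum_{t:\mathcal J(t)=\mathcal J}\log\big(1+(1-\delta)h_k(t)\big)>R_k(1-m_k)\pi_{k,\mathcal J} \tag{5}$$
for all pairs $k\in\mathcal J$, with probability tending to one.

*Delivery.* Fix $n$ and let $d,L\to\infty$ with $r_k\Lambda/(nd)\to R_k$. Let $W_{k|\mathcal J\setminus\{k\}}$ be the part of $W_k$ cached by exactly the users in $\mathcal J\setminus\{k\}$. Its size in nats, divided by $nd$, converges in probability to the right side of (5).

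For each nonempty $\mathcal J$, draw a codebook of length $nd$ with i.i.d. $\mathcal N_{\mathbb C}(0,1-\delta)$ entries, indexed by the tuple $(W_{k|\mathcal J\setminus\{k\}})_{k\in\mathcal J}$. In slot $t$, send the $t$-th block of the codeword for $\mathcal J(t)$. Send zero if $\mathcal J(t)$ is empty or the block violates the power constraint. The probability of a violation vanishes as $d\to\infty$.

A user $k\in\mathcal J$ has cached every entry of the tuple except its own. It therefore faces a point-to-point Gaussian random code over the slots of $\mathcal J$, with known gains. Under (5), its error probability vanishes as $d\to\infty$. Letting $n\to\infty$ afterwards completes the proof. ∎

## V. Fair Scheduling for a Large Number of Users

### A. Main result

**Theorem 2.** *Assume (3). For every $\epsilon>0$ there is a finite $K_\epsilon$, depending only on $\epsilon,\underline m,\overline m$ and $G$, with the following property. For every $K$, all feedback rates $\rho_k\in[0,\infty]$ and every achievable vector, all but at most $K_\epsilon$ users satisfy*

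*(a) $R_k\le C_k(\rho_k)+\epsilon$, if the placement is decentralized;*

*(b) $R_k\le 2C_k(\rho_k)-C_k(0)+\epsilon$, if the placement is uncoded;*

*(c) $R_k\le2C_k(\rho_k)+\epsilon$, for any placement, if $r/N\to0$ along the sequence of schemes.*

Some exceptional users must be allowed, since the server could devote all slots to one user. In (b) and (c), the placement may depend on all the channel statistics.

**Corollary 1.** *Under (3) and decentralized placement, for each $\alpha\in[0,\infty)$,*
$$\mathcal U_\alpha=\frac1K\sum_{k=1}^Kg_\alpha\big(C_k(\rho_k)\big)+o(1),\qquad K\to\infty,$$
*uniformly over the users' parameters. If the users fall into a bounded number of classes with identical parameters, the error is $O(\sqrt{\log K/K})$.*

The scheme of Theorem 1 does not depend on $\alpha$. With many users, sum rate and fairness are therefore not in conflict.

We first solve (2), and then prove both statements in Subsections C–F.

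### B. Optimal threshold

Fix a user and drop its index. Let $P$ be the law of $s$. For $\beta\ge0$, the *soft threshold* is the rule
$$\mathbb P(B=1\mid s)=q_\beta(s)=\frac1{1+e^{\lambda-\beta a(s)}},$$
where $\lambda=\lambda(\beta)$ is the unique number with $\mathbb Eq_\beta(s)=m$. It uses the information $\rho_\beta=H_{\rm b}(m)-\mathbb EH_{\rm b}(q_\beta(s))$. Let $\rho^\star=\sup_\beta\rho_\beta\le H_{\rm b}(m)$.

Choose $c$ with $\mathbb P(s>c)\le m\le\mathbb P(s\ge c)$. The *hard threshold* sets $B=1$ if $s>c$ and $B=0$ if $s<c$. It randomizes at $s=c$ so that $\mathbb EB=m$.

**Proposition 1.**

*(i) $C(0)=\frac m{1-m}\mathbb E\ell$.*

*(ii) Each $\rho\in(0,\rho^\star)$ equals $\rho_\beta$ for some $\beta>0$, and $q_\beta$ attains $C(\rho)$.*

*(iii) For $\rho\ge\rho^\star$, $C(\rho)$ equals the value of the hard threshold,*
$$C(\infty)=\frac{m\,a(c)+\mathbb E(a(s)-a(c))^+}{1-m}. \tag{6}$$

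*(iv) If $a(s)$ has no atoms, then $C(\rho)=C(\infty)$ if and only if $\rho\ge H_{\rm b}(m)$.*

*(v) If $0<\operatorname{var}a(s)<\infty$, then $C(\rho)-C(0)\sim\sqrt{2\rho\,m\operatorname{var}(a(s))/(1-m)}$ as $\rho\to0$.*

**Proof.** Part (i) holds because $\rho=0$ forces $B$ to be independent of $s$.

The map $(\beta,\lambda)\mapsto\mathbb E(1+e^{\lambda-\beta a})^{-1}$ is continuously differentiable, with negative derivative in $\lambda$. Hence $\lambda(\beta)$ is continuously differentiable, and $\rho_\beta$ is continuous with $\rho_0=0$. This gives the first claim of (ii).

Fix $\beta>0$, and let $P_0,P_1$ be the laws of $s$ given $B=0,1$ under $q_\beta$. For a constant $\theta$,
$$dP_1=e^{\beta(a-\theta)}dP_0. \tag{7}$$
Also, $\Delta=D(P\|P_0)=\mathbb E\log[(1-m)(1+e^{\beta a-\lambda})]$ is finite. For any variable $V$ jointly distributed with $s^n\sim P^n$,
$$\mathbb E\,D(P_{s^n|V}\|P_0^n)=I(s^n;V)+n\Delta. \tag{8}$$
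Taking $n=1$ and letting $V$ be the output of the soft threshold yields
$$\rho_\beta+\Delta=mD(P_1\|P_0)=\beta\big(\mathbb E[q_\beta a]-m\theta\big). \tag{9}$$

We use the Donsker–Varadhan inequality: for probability laws $\mu,\mu'$ and $g$ bounded below,
$$\mathbb E_{\mu'}g\le D(\mu'\|\mu)+\log\mathbb E_\mu e^g. \tag{10}$$
For any binary $B$ of mean $m$, equations (7), (8) and (10) give
$$I(s;B)+\Delta\ge mD(P_{s|B=1}\|P_0)\ge\beta\big(\mathbb E[Ba]-m\theta\big).$$
Subtracting (9), we obtain
$$\mathbb E[Ba]\le\mathbb E[q_\beta a]+\frac{I(s;B)-\rho_\beta}{\beta}. \tag{11}$$
This proves (ii).

If $\rho\ge\rho^\star$, every $q_\beta$ is feasible. Since $I(s;B)\le\log2$, letting $\beta\to\infty$ in (11) gives $C(\rho)=C(\infty)$. Finally, $Ba\le Ba(c)+(a-a(c))^+$, with equality for the hard threshold. This proves (iii). Parts (iv) and (v) are proved in the Appendix. ∎

### C. Proof element 1: information as a function of the gains

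Call $\phi:\mathbb R_+^n\to\mathbb R_+$ *regular* if $\phi(0)=0$ and raising any one coordinate by $\delta$ raises $\phi$ by an amount in $[0,\delta]$. A regular function satisfies $\phi(\ell^n)\le\sum_t\ell(t)$.

Fix a scheme and a value $F=f$. The input is then a function of the library, which is still uniformly distributed. For a deterministic $\ell^n$, let $\mathbf y_f(\ell^n)$ be the output produced by this input when the gains are $e^{\ell(t)}-1$.

**Proposition 2.** *For any functions $U,V$ of the library, the map $\ell^n\mapsto\frac1dI(U;\mathbf y_f(\ell^n)\mid V)$ is regular.*

**Proof.** The map vanishes at zero. Raising the gain in slot $t$ from $h$ to $h'$ is equivalent to adding an observation $\mathbf y'=\sqrt{h'-h}\,\mathbf x(t)+\mathbf w'$ with independent standard noise. Indeed, the maximum-ratio combination of $\mathbf y(t)$ and $\mathbf y'$ is a sufficient statistic with gain $h'$.

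The mutual information therefore increases by $I(U;\mathbf y'\mid\mathbf y,V)\ge0$. This is at most $\mathsf h(\mathbf y'\mid\mathbf y(t))-\mathsf h(\mathbf w')$, where $\mathsf h$ is differential entropy. By the power constraint,
$$\mathbb E\Big\|\mathbf y'-\frac{\sqrt{(h'-h)h}}{1+h}\,\mathbf y(t)\Big\|^2\le d\Big(1+\frac{h'-h}{1+h}\Big)=d\,\frac{1+h'}{1+h}.$$
The Gaussian maximum-entropy bound shows that the increase is at most $d\log\frac{1+h'}{1+h}$. ∎

### D. Proof element 2: a reference channel without feedback

The next step removes the dependence between the code and a user's gains. The identity (13) is what makes the final bound tight.

**Proposition 3.** *For each user there are a law $\nu$ on $\mathbb R_+$, with mean $\theta$, and a number $b$ with the following properties. For every $n$, every feedback rule of rate $\rho$ and every measurable family $(\phi_f)$ of regular functions,*
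$$\mathbb E\,\phi_F(\ell^n)\le\mathbb E\,\phi_F(\tilde\ell^n)+nb, \tag{12}$$
*where $\tilde\ell^n\sim\nu^n$ is independent of $F$. Moreover,*
$$m\theta+b=(1-m)C(\rho), \tag{13}$$
$$0\le b\le C(\rho)-C(0),\qquad \nu((x,\infty))\le\mathbb P(\ell>x)/m. \tag{14}$$

**Proof.** Let $\psi_f(s^n)=\mathbb E[\phi_f(\ell^n)\mid s^n]$. Since $F$ and $\ell^n$ are independent given $s^n$, we have $\mathbb E\phi_F(\ell^n)=\mathbb E\psi_F(s^n)$.

For $s\le s'$, the two conditional laws of $\ell$ can be coupled monotonically. Raising one argument of $\psi_f$ from $s$ to $s'$ therefore raises its value by an amount in $[0,a(s')-a(s)]$. Call a function with this property *$a$-regular*.

We will construct a law $Q$ and a number $b$ such that
$$\mathbb E\psi_F(s^n)\le\mathbb E\psi_F(\tilde s^n)+nb, \tag{15}$$
with $\tilde s^n\sim Q^n$ independent of $F$. Then (12) holds with $\nu$ the law of $\ell$ when the measurement has law $Q$. The mean of $\nu$ is $\mathbb E_Qa$.

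*Case 1: $\rho=0$.* By (1), $F$ is independent of $s^n$. Take $Q=P_0=P_1=P$ and $b=0$. Proposition 1(i) gives (13).

*Case 2: $\rho>0$ and $\rho\ge\rho^\star$.* Changing one coordinate at a time gives
$$\psi_f(s^n)\le\psi_f(c,\dots,c)+\sum_t\big(a(s(t))-a(c)\big)^+.$$
Take $Q$ to be the point mass at $c$, and $b=\mathbb E(a(s)-a(c))^+$. Equation (6) gives (13). In this case, let $P_0,P_1$ be the laws of $s$ given $B=0,1$ under the hard threshold.

*Case 3: $0<\rho<\rho^\star$.* Choose $\beta$ with $\rho_\beta=\rho$, and take $P_0,P_1,\theta,\Delta$ as in (7)–(9). Interpolate between $P_0$ and $P_1$, and average:
$$dP_u=\frac{e^{u\beta a}\,dP_0}{\mathbb E_{P_0}e^{u\beta a}}\quad(0\le u\le1),\qquad Q=\int_0^1P_u\,du.$$
We claim that every $a$-regular $\psi$ on $\mathbb R_+^n$ satisfies
$$\log\mathbb E_{P_0^n}e^{\beta\psi}\le\beta\,\mathbb E_{Q^n}\psi. \tag{16}$$

First let $n=1$, so that $\psi$ and $a-\psi$ are both nondecreasing. Let $P'_u$ be the probability law proportional to $e^{u\beta\psi}P_0$. The density $dP_u/dP'_u$ is proportional to $e^{u\beta(a-\psi)}$, which is nondecreasing. Two nondecreasing functions of one real variable have nonnegative covariance, so $\mathbb E_{P'_u}\psi\le\mathbb E_{P_u}\psi$. Hence
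$$\log\mathbb E_{P_0}e^{\beta\psi}=\int_0^1\frac{d}{du}\log\mathbb E_{P_0}e^{u\beta\psi}\,du=\beta\int_0^1\mathbb E_{P'_u}\psi\,du\le\beta\,\mathbb E_Q\psi.$$
The differentiation is justified by $0\le\psi-\psi(0)\le a$ and $\mathbb E_{P_1}a\le\mathbb Ea/m<\infty$. For $\psi=a$ equality holds, so (7) gives $\mathbb E_Qa=\theta$.

For general $n$, apply this inequality to the last coordinate:
$$\int e^{\beta\psi(s^{n-1},s)}\,dP_0(s)\le\exp\Big(\beta\int\psi(s^{n-1},s)\,dQ(s)\Big).$$
The integral in the exponent is $a$-regular in $s^{n-1}$, so (16) follows by induction.

Now apply (10) and (16) for each $f$:
$$\beta\,\mathbb E[\psi_f(s^n)\mid F=f]\le D(P_{s^n|F=f}\|P_0^n)+\beta\,\mathbb E_{Q^n}\psi_f.$$
Average over $f$ and use (8) and (1). This gives (15) with $b=(\rho+\Delta)/\beta$. Equation (9) and Proposition 1(ii) give (13).

*Proof of (14).* In every case, $Q$ lies between $P_0$ and $P_1$ in stochastic order. Also $P=(1-m)P_0+mP_1$ and $(1-m)C(\rho)=m\mathbb E_{P_1}a$. By (13), $b=m(\mathbb E_{P_1}a-\mathbb E_Qa)$, so
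$$0\le b\le m(\mathbb E_{P_1}a-\mathbb E_{P_0}a)=C(\rho)-C(0).$$
The tail bound follows because $\mathbb P(\ell>x\mid s)$ is nondecreasing in $s$ and $P_1\le P/m$ as measures. ∎

### E. Proof element 3: users with a common reference channel

When several users have the same reference channel, the information they receive can be added up at a single output.

**Proposition 4.** *Consider an achievable vector and a set $\mathcal S$ of $\sigma$ users with $m_k\le m<1$. Suppose that (12) holds for all of them with one law $\nu$ of mean $\theta$ and one number $b$. Put $R=\min_{k\in\mathcal S}R_k$.*

*(i) Let the placement be uncoded, and let $\xi$ be the number of users in $\mathcal S$ that cache a uniformly chosen library bit. Let $1\ge p_0\ge\dots\ge p_\sigma=0$. If $\mathbb E[(1-\xi/\sigma)p_\xi]\ge\omega$ along the sequence of schemes, then*
$$\omega R\le\theta\max_j\frac{(j+1)p_j}{\sigma}+b. \tag{17}$$

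*(ii) For any placement, if $r/N\to0$ and $\sigma\ge\lfloor1/m\rfloor$, then $R\le2(m\theta+b)/(1-m)$.*

**Proof of (i).** Fix $F=f$, which fixes the requests and the placement. Let $\mathcal B$ be the set of library bits that are requested by a user in $\mathcal S$ and not cached by that user. For $e\in\mathcal B$, let $j(e)$ be the number of users in $\mathcal S$ that cache $e$. For $0\le j<\sigma$, let $\mathcal B_j=\{e\in\mathcal B:j(e)\le j\}$, and define:

- $V_j$, the library bits outside $\mathcal B_j$;
- $U_{k,j}$, the bits of $\mathcal B_j$ that user $k$ requests or caches;
- $M_{k,j}$, the bits of $\mathcal B_j$ that user $k$ requests.

For $k\in\mathcal S$, set
$$\phi_{k,f}(\ell^n)=\frac1d\sum_{j=0}^{\sigma-1}(p_j-p_{j+1})\,I(U_{k,j};\mathbf y_f(\ell^n)\mid V_j).$$
The coefficients are nonnegative with sum at most one, so $\phi_{k,f}$ is regular by Proposition 2.

The cache $Z_k$ is contained in $V_j\cup(U_{k,j}\setminus M_{k,j})$, and these bits are independent of $M_{k,j}$. Fano's inequality and the chain rule give
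$$\mathbb E|M_{k,j}|\log2\le I(U_{k,j};\mathbf y_k^n\mid V_j,F,\ell_k^n)+o(nd).$$
We may omit $s_k^n$ from the conditioning because, given $(F,\ell_k^n)$, it is independent of the library and the noise. Each requested file is uniform over the library and independent of the placement. Let $\mathcal T$ be the set of users caching a uniformly chosen bit, so that $\xi=|\mathcal T\cap\mathcal S|$. Summing over $j$ with weights $p_j-p_{j+1}$ gives
$$R_k\,\mathbb E[p_\xi\mathbf 1\{k\notin\mathcal T\}]\le\frac1n\mathbb E\phi_{k,F}(\ell_k^n)+o(1). \tag{18}$$

Next fix $f$ and a common argument $\ell^n$. List the bits of $\mathcal B$ in nonincreasing order of $j(e)$. Let $\iota_e$ be the mutual information between bit $e$ and $\mathbf y_f(\ell^n)$, given the earlier bits and all bits outside $\mathcal B$. The chain rule and Proposition 2 give $\sum_e\iota_e\le d\sum_t\ell(t)$.

The set $V_j$ consists of the bits outside $\mathcal B$ and an initial segment of the list. Since the bits are independent, conditioning on additional bits can only increase the information between a bit and the output. Therefore
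$$I(U_{k,j};\mathbf y_f(\ell^n)\mid V_j)\le\sum_{e\in U_{k,j}}\iota_e.$$
Exactly $j(e)+1$ users in $\mathcal S$ request or cache $e$. It follows that
$$\sum_{k\in\mathcal S}\phi_{k,f}(\ell^n)\le\frac1d\sum_{e\in\mathcal B}(j(e)+1)p_{j(e)}\iota_e\le\Big(\max_j(j+1)p_j\Big)\sum_t\ell(t). \tag{19}$$

Apply (12) to the right side of (18), sum over $k\in\mathcal S$, and use (19) at $\tilde\ell^n$. We obtain
$$R\,\mathbb E[(\sigma-\xi)p_\xi]\le\theta\max_j(j+1)p_j+\sigma b+o(1),$$
which proves (17).

**Proof of (ii).** Take $J=\lfloor1/m\rfloor$ users of $\mathcal S$ and label them $1,\dots,J$. The functions
$$\phi_{k,f}(\ell^n)=\frac1dI(W_k,Z_k;\mathbf y_f(\ell^n)\mid W_{<k},Z_{<k})$$
are regular. By the chain rule, their sum is at most $\sum_t\ell(t)$. Fano's inequality gives
$$H(W_k\mid W_{<k},Z_{\le k},F)\le d\,\mathbb E\phi_{k,F}(\ell_k^n)+o(nd).$$

To bound the left side from below, fix the placement and the requests of users $1,\dots,k-1$. List the remaining files, of which there are at least $N-r$. Let $\iota_i$ be the information between file $i$ and $Z_{\le k}$, given $W_{<k}$ and the earlier files in the list. Then $\sum_i\iota_i\le kmN\Lambda$. As in part (i), $I(W_k;Z_{\le k}\mid W_{<k})$ is at most the sum of $\iota_i$ over the files requested by user $k$. Averaging over that request gives
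$$H(W_k\mid W_{<k},Z_{\le k},F)\ge r_k\Lambda\Big(1-\frac{kmN}{N-r}\Big).$$

Apply (12), sum over $k\le J$ and pass to the limit. Since $1-km\ge0$, we get
$$AR\le\theta+Jb,\qquad A=\sum_{k=1}^J(1-km)=J\Big(1-\frac{m(J+1)}2\Big).$$
From $mJ\le1$ we have $A\ge J(1-m)/2$. We also have
$$2mA-(1-m)=(1-mJ)\big(m(J+1)-1\big)\ge0.$$
Thus $J/A\le2/(1-m)$ and $1/A\le2m/(1-m)$, which proves (ii). ∎

### F. Putting it all together

**Proof of Theorem 2.** Let $(\nu_k,\theta_k,b_k)$ be given by Proposition 3. By (3), (13) and (14), the numbers $\theta_k$ and $b_k$ are uniformly bounded. Below, the constants in $O(\cdot)$ depend only on $\underline m,\overline m$ and $G$.

*Grouping the users.* Define
$$\operatorname{dist}(\nu,\nu')=\int_0^\infty\big|\nu((x,\infty))-\nu'((x,\infty))\big|\,dx.$$
Under the quantile coupling of $\nu$ and $\nu'$, this is the mean absolute difference. Hence the means of the two laws differ by at most $\operatorname{dist}(\nu,\nu')$, and every regular $\phi$ satisfies
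$$|\mathbb E_{\nu^n}\phi-\mathbb E_{\nu'^n}\phi|\le n\operatorname{dist}(\nu,\nu'). \tag{20}$$

The tails of all the $\nu_k$ are nonincreasing and bounded by $\min(1,G/\underline m)$. By Helly's selection theorem and dominated convergence, the set of such functions is compact in $L^1$.

Fix $0<\eta\le\min\{1/e,\underline m,(1-\overline m)/2\}$. We can partition the users into cells so that any two users in a cell satisfy
$$\operatorname{dist}(\nu_k,\nu_j)\le\eta,\qquad|m_k-m_j|\le\eta,\qquad|b_k-b_j|\le\eta.$$
The number of cells is bounded in terms of $\eta,\underline m,\overline m$ and $G$ alone.

Let $\mathcal S$ be any subset of a cell with $\sigma\ge\eta^{-2}\log(1/\eta)$ users. In particular, $1/\sigma\le\eta$. Let $(m,\nu,\theta,b)$ be the parameters of a member with the largest cache. By (20), inequality (12) holds for all members with the law $\nu$ and the number $b+2\eta$. By (13), each member satisfies
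$$C_k(\rho_k)=\frac{m\theta+b}{1-m}+O(\eta). \tag{21}$$
Put $R=\min_{k\in\mathcal S}R_k$.

*Decentralized placement.* Here $\xi$ is a sum of $\sigma$ independent Bernoulli variables with means at most $m$. Hoeffding's inequality gives
$$\mathbb P(\xi>(m+\eta)\sigma)\le e^{-2\eta^2\sigma}\le\eta.$$
Take $p_j=\mathbf 1\{j\le(m+\eta)\sigma\}$ in (17). Then
$$(1-m-\eta)(1-\eta)R\le(m+2\eta)\theta+b+2\eta.$$
By (21), $R\le C_k(\rho_k)+O(\eta)$ for every $k\in\mathcal S$.

*Uncoded placement.* Let $\tau=m(2-m)<1$. For $j<\sigma$, write $x=j/\sigma$ and take
$$p_j=\frac{(1-x/\tau)^+}{1-x},\qquad p_\sigma=0.$$
This sequence is nonincreasing, with $p_0=1$. The memory constraint gives $\mathbb E\xi\le m\sigma$, so we may take $\omega=1-m/\tau=(1-m)/(2-m)$. The identity
$$m^2(1-x)-x(\tau-x)=(x-m)^2$$
shows that $xp_j\le m^2/\tau=m/(2-m)$. Thus $(j+1)p_j/\sigma\le m/(2-m)+\eta$, and (17) gives
$$R\le\frac{m\theta+b}{1-m}+b+O(\eta).$$
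By (21) and (14), $R\le2C_k(\rho_k)-C_k(0)+O(\eta)$ for every $k\in\mathcal S$.

*Arbitrary placement.* Since $\sigma\ge1/\eta\ge1/m$, Proposition 4(ii) and (21) give $R\le2C_k(\rho_k)+O(\eta)$ for every $k\in\mathcal S$.

Choose $\eta$ so that these three error terms are at most $\epsilon$. For small $\epsilon$, it can be taken proportional to $\epsilon$. The member of $\mathcal S$ with the smallest rate then satisfies the claimed bound. Hence each cell contains fewer than $\eta^{-2}\log(1/\eta)$ users that violate it. Multiplying by the number of cells gives $K_\epsilon$. ∎

**Proof of Corollary 1.** Theorem 1 gives the lower bound. For the upper bound, apply (17) to $\mathcal S=\{k\}$ with $p_0=1$. This gives $(1-m_k)R_k\le\theta_k+b_k$, so all achievable rates are bounded by a constant $\overline R$.

Also $C_k(\rho_k)\ge c_0:=\underline m\,\underline\ell$. By concavity and monotonicity of $g_\alpha$,
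$$\frac1K\sum_k\big[g_\alpha(R_k)-g_\alpha(C_k(\rho_k))\big]\le\frac{c_0^{-\alpha}}K\sum_k\big(R_k-C_k(\rho_k)\big)^+\le c_0^{-\alpha}\Big(\epsilon+\frac{K_\epsilon\overline R}K\Big).$$
Let $K\to\infty$ and then $\epsilon\to0$.

With a bounded number of classes, use the classes as cells. Then at most $O(\epsilon^{-2}\log(2+1/\epsilon))$ users exceed $C_k(\rho_k)$ by more than $\epsilon\in(0,\overline R]$. Integrating the minimum of this number and $K$ over $\epsilon$ gives $\sum_k(R_k-C_k(\rho_k))^+=O(\sqrt{K\log K})$. ∎

## VI. Numerical Example

Consider Rayleigh fading with mean $\gamma$ and exact measurement. The hard threshold is $c=\gamma\log(1/m)$. With $E_1(z)=\int_z^\infty e^{-u}u^{-1}du$, Proposition 1 gives
$$C(0)=\frac m{1-m}e^{1/\gamma}E_1(1/\gamma),\qquad C(\infty)=\frac m{1-m}\Big[\log(1+c)+e^{(1+c)/\gamma}E_1\Big(\frac{1+c}\gamma\Big)\Big].$$

The common threshold $c^\star$ of [3] gives the limiting rate $\frac m{1-m}\log(1+c^\star)e^{-c^\star/\gamma}$. By Markov's inequality, this is below $C(0)$. The comparison measures the cost of the policy class in [3], which completes its delivery within each slot and so has much lower delay.

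The table evaluates these formulas, in nats per channel use, for a scenario from [3]: two classes of equal size and $m=0.1$.

| Scheme | Feedback bits per user and slot | $\gamma=10$ | $\gamma=2$ |
|---|---|---|---|
| Common threshold of [3], $\alpha=1$ | 1 | 0.100 | 0.045 |
| $C(0)$ | 0 | 0.224 | 0.103 |
| $C(H_{\rm b}(m))=C(\infty)$ | 0.469 | 0.388 | 0.222 |

We can also bound the benefit of another uncoded placement. By Cauchy–Schwarz, $C(\rho)-C(0)\le\sqrt{m\operatorname{var}(\ell)/(1-m)}$. Under Rayleigh fading, $\ell$ is a 1-Lipschitz function of $\log h$, whose variance is $\pi^2/6$. Theorem 2(b) therefore limits the many-user benefit to $\pi\sqrt{m/(6(1-m))}$ nats per user at every SNR, while $C(0)$ grows as $\frac m{1-m}\log\gamma$.

## VII. Conclusion

Under decentralized placement, independent fading with bounded statistics and a per-slot power constraint, a large cache-aided downlink separates into the single-user problems (2). The capacity of each user depends only on its own channel, cache and feedback rate. One scheme is asymptotically optimal for every alpha-fair utility. For continuous fading and exact measurement, $H_{\rm b}(m)$ nats of feedback per slot are necessary and sufficient to match perfect channel knowledge.

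The scheme uses long blocks and exponentially many subfiles, and we make no claim about delay. The exact region for finite $K$, the exact tradeoff under optimized placement, and the tradeoff for causal feedback below one bit per slot are not settled here.

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, 2015.

[3] R. Combes, A. Ghorbel, M. Kobayashi, and S. Yang, "Utility optimal scheduling for coded caching in general topologies," arXiv:1801.02594.

[4] A. Ghorbel, K.-H. Ngo, R. Combes, M. Kobayashi, and S. Yang, "Opportunistic content delivery in fading broadcast channels," arXiv:1702.02179.

[5] A. Destounis, A. Ghorbel, G. S. Paschos, and M. Kobayashi, "Adaptive coded caching for fair delivery over fading channels," arXiv:1802.02895.

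[6] S. Saeedi Bidokhti, M. Wigger, A. Yener, and A. El Gamal, "State-adaptive coded caching for symmetric broadcast channels," arXiv:1802.00319.

[7] A. Ghorbel, M. Kobayashi, and S. Yang, "Content delivery in erasure broadcast channels with cache and feedback," *IEEE Trans. Inf. Theory*, vol. 62, no. 11, 2016.

[8] H. Reisizadeh, M. A. Maddah-Ali, and S. Mohajer, "Cache-aided $K$-user broadcast channels with state information at receivers," arXiv:2301.04753.

[9] E. Tuncel, "Slepian–Wolf coding over broadcast channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[10] M. Agarwal, D. Guo, and M. L. Honig, "Limited-rate channel state feedback for multicarrier block fading channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[11] D. Tse and R. Yates, "Fading broadcast channels with state information at the receivers," arXiv:0904.3165.

[12] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

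[13] S. G. Bobkov and F. Götze, "Exponential integrability and transportation cost related to logarithmic Sobolev inequalities," *J. Funct. Anal.*, vol. 163, 1999.

[14] K. Wan, D. Tuninetti, and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[15] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[16] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[17] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Netw.*, vol. 8, 2000.

[18] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

## Appendix

### A. Proof of Proposition 1(iv)

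We have
$$\mathbb EH_{\rm b}(q_\beta)\le(\log2)\sup_x\mathbb P\big(|a(s)-x|\le\beta^{-1/2}\big)+H_{\rm b}\big((1+e^{\sqrt\beta})^{-1}\big).$$
A continuous distribution function is uniformly continuous, so the right side vanishes as $\beta\to\infty$. Hence $\rho^\star=H_{\rm b}(m)$, and part (iii) gives sufficiency.

If $\rho<H_{\rm b}(m)$, the optimum is attained by some $q_\beta$ with $0\le\beta<\infty$. Since $0<q_\beta<1$ and $a(s)\ne a(c)$ almost surely,
$$\mathbb E[q_\beta(a-a(c))]<\mathbb E(a-a(c))^+.$$
By (6), $C(\rho)<C(\infty)$. ∎

### B. Proof of Proposition 1(v)

Write $q=q_\beta$, and let primes denote derivatives in $\beta$. Then $q'=q(1-q)(a-\lambda')$ and $\mathbb Eq'=0$. Since $\mathbb Ea^2<\infty$, we may differentiate under the expectation:
$$\frac d{d\beta}\mathbb E[qa]=\mathbb E[q(1-q)(a-\lambda')^2]=:v(\beta),\qquad \frac{d\rho_\beta}{d\beta}=\mathbb E[q'(\beta a-\lambda)]=\beta v(\beta).$$
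The function $v$ is continuous, and $v(0)=m(1-m)\operatorname{var}a(s)>0$. As $\beta\to0$, we therefore have
$$(1-m)\big(C(\rho_\beta)-C(0)\big)\sim v(0)\beta,\qquad\rho_\beta\sim v(0)\beta^2/2.$$
Eliminating $\beta$ proves the claim. ∎
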